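# Convergence, Rate, and Failure of Block BFGS on LASSO and Overlapping GroupLASSO Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what the Armijo–Wolfe conditions guarantee when BFGS or Block BFGS is applied directly to a sparse objective with overlapping groups. The blocks may cut through the groups. With a vanishing safeguard on the block matrices, a run can fail only by wrongly driving a group toward zero. This cannot happen below an explicit objective value. For strongly convex losses, the gap then decays like $k^{-2}$ up to logarithms, and this exponent is optimal for Block BFGS. Classical BFGS needs no safeguard and loses no logarithm. We also show that failure does occur. On every strongly convex two-variable LASSO design, and for all Wolfe constants, some response admits a BFGS run converging to a non-minimizer. Another response admits a run converging to the minimizer more slowly than every linear rate.

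## 1 Background

The BFGS method often solves non-smooth problems without modification. A standard test case is the LASSO,

$$\min_{x\in\mathbb R^p}\ \tfrac12\|Ax-b\|^2+\lambda\|x\|_1 .\tag{1.1}$$

Lewis and Overton [2] observed linear convergence on many non-smooth functions and asked for a supporting theory. Guo and Lewis [3] extended Powell's theorem [4] to certain isolated non-smooth minimizers. Recently, Xie [5] proved that full BFGS converges on every norm. He also proved local convergence on the LASSO and on Euclidean group penalties, and constructed a convex polyhedral function on which BFGS fails. These convergence theorems state no rate, and they leave undecided whether BFGS can fail on (1.1) itself. Examples of arbitrarily slow *linear* convergence appear in [6].

### GroupLASSO Problems

For overlapping groups, the proximal map generally requires an inner solver [7]. Yao and O'Neill [1] avoid this cost with Block BFGS, which updates one block of variables and its curvature matrix at a time. Their experiments reach the accuracy of proximal methods. This is surprising, because the classical theory of block descent relies on a penalty that separates across blocks [8].

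The non-smooth analysis in [1] does not explain this success. It requires the objective to be twice differentiable either near the limit or on whole bands of objective values [1, Assumptions E.1 and E.3]. Both requirements fail when a group that is a proper subset of the variables vanishes at the solution.

We give a theory that covers this case.

1. **Convergence.** The only obstruction is a false zero, and it is excluded on an explicit sublevel set (Theorem 3.1 and Corollary 3.2).
2. **Rate.** The gap is $O(k^{-2}\log^4k)$ for Block BFGS and $O(k^{-2})$ for BFGS (Theorem 3.3).
3. **Global convergence.** Vanishing smoothing removes the obstruction, with no proximal steps and no restarts (Theorem 3.4).
4. **Failure.** On the LASSO, scalar blocks give global linear convergence. A block of size two can destroy both global convergence and the linear rate (Theorems 4.1 and 4.2).

We borrow two tools from Xie [5]: an energy identity and a determinant estimate. They descend from the trace and determinant arguments of [4, 9]. Xie also uses a self-similar cycle to produce failure. Our additions are a bound on gradient jumps that survives restriction to any block, a window argument that couples the blocks, and the constructions of Section 4.

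## 2 Block Coordinate Descent BFGS

### 2.1 Problem Definition

We consider

$$F(x)=f(x)+\sum_{G\in\mathcal G}w_G\|x_G\|,\qquad w_G>0,\tag{2.1}$$

where $\mathcal G$ is any family of nonempty subsets of $\{1,\dots,p\}$. Singleton groups give the $\ell_1$ term. Throughout, $f$ is convex with an $L$-Lipschitz gradient, and $F$ has compact level sets. We write $F_\star=\min F$. Strong convexity is assumed only where stated.

A point is *regular* if $x_G\ne0$ for every group $G$. The function $F$ is differentiable at regular points.

### 2.2 Algorithm Description

Partition the variables into $n_B$ arbitrary blocks, and let a superscript $(i)$ denote restriction to block $i$. Each block carries a matrix $B_k^{(i)}\succ0$ with inverse $H_k^{(i)}$. Put

$$g_k=\nabla F(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k .$$

For the active block $i=i_k$, put

$$q_k=(g_k^{(i)})^\top H_k^{(i)}g_k^{(i)},\qquad d_k=-g_k^\top s_k,\qquad t_k=y_k^\top s_k .$$

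**Algorithm 1 (Block BFGS).** Fix $0<c_1<c_2<1$, a regular point $x_0$, and matrices $B_0^{(i)}\succ0$. Let $\omega=1-c_2$. For $k=0,1,\dots$:

1. Select a block $i=i_k$. If $g_k^{(i)}=0$, change nothing in this iteration.
2. Move this block by $s_k^{(i)}=-\alpha_kH_k^{(i)}g_k^{(i)}$, where $\alpha_k>0$ makes $x_{k+1}$ regular and satisfies the Armijo–Wolfe conditions
$$F(x_k)-F(x_{k+1})\ge c_1d_k,\qquad t_k\ge\omega d_k.\tag{2.2}$$
3. With some $\varepsilon_k\in[0,1]$, update only this block's matrix:
$$B_{k+1}^{(i)}=B_k^{(i)}-\frac{g_k^{(i)}(g_k^{(i)})^\top}{q_k}+\frac{y_k^{(i)}(y_k^{(i)})^\top}{t_k}+\varepsilon_kI.\tag{2.3}$$

A *run* is any sequence generated in this way. Step 2 is always possible, since the Armijo–Wolfe steps contain an interval and the search ray has only finitely many irregular points. The choice $\varepsilon_k=0$ gives the unmodified update. With $n_B=1$ as well, Algorithm 1 is classical BFGS.

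### 2.3 Block Order and Conditioning

**Assumption 2.1.**

1. There are $C_1,\chi>0$ with the following property. For all large $N$, any $m=\lceil C_1\log N\rceil$ consecutive iterations among the first $N$ select every block at least $\chi m$ times.
2. The norms $\|H_k^{(i)}\|$ grow at most polynomially in $k$.

Part 1 holds for sweeps through arbitrary permutations of the blocks. It holds almost surely for i.i.d. uniform sampling, by Hoeffding's inequality and the Borel–Cantelli lemma. Part 2 is enforced by taking $\varepsilon_k=(k+1)^{-\kappa}$, with $\kappa>0$ as large as desired. We impose no upper bound on $B_k^{(i)}$, which typically diverges near a kink.

### 2.4 Choice of the Curvature Pair

We use differences of $\nabla F$, as in the non-smooth analysis of [1, Appendix E]. The pseudocode of [1] uses differences of $\nabla f$ instead. That variant is not even locally convergent, for the reason identified by Asl and Overton [10].

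To see this, take (1.1) with $A=I$, $b=(0,2)$ and $\lambda=1$, so that the minimizer is $(0,1)$. With one block and $B_0=I$, smooth differences keep $B_k=I$. Suppose $F(x_0)-F_\star<\min\{c_1,1/2\}$. Then $x_{k,2}>0$ and $\|g_k\|\ge1$ for all $k$, so (2.2) gives $\sum_k\alpha_k<1$. Therefore

$$x_{k,2}-1=(x_{0,2}-1)\prod_{l<k}(1-\alpha_l)$$

does not tend to zero unless $x_{0,2}=1$.

## 3 Global Convergence Analysis

For a given run, let $\mathcal Z=\{G:\liminf_k\|x_{k,G}\|=0\}$.

**Theorem 3.1 (False zeros are the only obstruction).** *Suppose that at least one of the following holds:*

- *(a) $n_B=1$;*
- *(b) Assumption 2.1;*
- *(c) the iterates converge and every block is selected infinitely often.*

*Then*

$$\lim_kF(x_k)\le\min\{F(z):z_G=0\text{ for all }G\in\mathcal Z\}.$$

In case (c), the limit therefore minimizes $F$ on the subspace defined by its own zero groups.

**Corollary 3.2 (Basin of convergence).** *Let $F$ have a unique minimizer $x_\star$, and set*

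$$F_\sharp=\min_{G:\,x_{\star,G}\ne0}\ \min\{F(x):x_G=0\}\ >\ F_\star ,$$

*with $\min\emptyset=\infty$. If a run as in Theorem 3.1 ever has $F(x_k)<F_\sharp$, then $x_k\to x_\star$.*

*Proof.* Every cluster point has value below $F_\sharp$. Hence every group in $\mathcal Z$ vanishes at $x_\star$, and Theorem 3.1 gives $F(x_k)\to F_\star$. Compactness and uniqueness give $x_k\to x_\star$. □

The threshold does not depend on the blocks, the initial matrices or the Wolfe constants. Theorem 4.1 shows that it cannot be raised in general. Any convergent proximal method crosses it after finitely many steps, and Block BFGS then needs no further help.

**Theorem 3.3 (Rate).** *Let $f$ be strongly convex and let $x_k\to x_\star$.*

- *(a) If $n_B=1$, then $F(x_k)-F_\star=O(k^{-2})$.*
- *(b) Under Assumption 2.1, $F(x_k)-F_\star=O(k^{-2}\log^4k)$ for every block partition.*

Strict complementarity is not required. The implied constants may depend on the run.

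The same estimates give global convergence when combined with the standard device of smoothing [11].

**Theorem 3.4 (Global convergence without proximal steps).** *Carry out iteration $k$ of Algorithm 1, including both gradients in $y_k$, on*

$$F_k(x)=f(x)+\sum_Gw_G\big(\|x_G\|^2+\sigma_k^2\big)^{1/2},\qquad\sigma_k=(k+1)^{-1/2}.$$

*Under Assumption 2.1, $F(x_k)\to F_\star$ from every starting point.*

These theorems are proved in Appendices B–D.

## 4 Examples with LASSO and GroupLASSO

All runs in this section use the unmodified update, $\varepsilon_k=0$. The proofs are in Appendix E.

### 4.1 LASSO

**Theorem 4.1 (Failure and sublinear convergence of BFGS).** *Let $A\in\mathbb R^{n\times2}$ have rank two, let $\lambda>0$, and let $0<c_1<c_2<1$.*

- *(a) For some $b$, classical BFGS has a run on (1.1) that converges to $0$, although $0$ is not the minimizer. For $A=I$, this run satisfies $F(x_k)\downarrow F_\sharp$.*
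- *(b) For some $b$ with $\|A^\top b\|_\infty=\lambda/2$, classical BFGS has a run that converges to the minimizer $0$ and satisfies, for some $C$,*
$$F(x_k)-F_\star\ge e^{-C\sqrt k}\qquad(k\ge1).$$

Thus strong convexity and strict complementarity together do not imply R-linear convergence.

**Theorem 4.2 (Scalar blocks).** *Let $F=f+\lambda\|\cdot\|_1$ with $f$ strongly convex. With single-coordinate blocks visited in permutation sweeps, every run converges R-linearly to the minimizer.*

For $A=I$, the examples of Theorem 4.1 extend to any partition having a block of size at least two. Append uncoupled coordinates that start at nonzero optimal values; these coordinates never move. Scalar blocks are therefore the only partition for which Theorem 4.2 holds.

### 4.2 GroupLASSO

**Proposition 4.3.** *Let $F(x)=\frac12\|x-\gamma(1,1)\|^2+\|x\|$ on $\mathbb R^2$, with two scalar blocks visited alternately.*

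- *(a) For $\gamma=1/\sqrt2$ and all Wolfe constants, some run converges to the minimizer with $F(x_k)-F_\star\ge(1+3k)^{-2}$.*
- *(b) For $\gamma=23/(9\sqrt{13})$ and $c_1<1/10$, some run with $\alpha_k=1$ for all $k$ converges to a non-minimizer.*

Part (a) shows that the exponent in Theorem 3.3(b) is optimal. Part (b) applies to every Armijo–Wolfe line search that tries the unit step first.

## 5 Conclusion

Non-separability does not prevent Block BFGS from converging to a sparse solution. Below the level $F_\sharp$ it converges for every block partition, with optimal rate exponent two. Above that level, the Armijo–Wolfe conditions cannot exclude a false zero, even for classical BFGS on a two-variable LASSO.

### 5.1 Limitations

For several blocks, we use Assumption 2.1 unless the iterates are already known to converge, and the rate always uses it. We do not know whether its second part is necessary. The runs in Theorem 4.1 use selected initial states and selected admissible steps. They rule out theorems based on the Wolfe conditions alone, but do not show that a particular implementation fails from a random start. All results assume exact arithmetic.

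### 5.2 Outlook

Two questions remain open:

1. Where does the worst-case rate of classical BFGS on the LASSO lie between $e^{-C\sqrt k}$ and $k^{-2}$?
2. Does a standard bracketing line search avoid false zeros from almost every start?

## A Notation Dictionary

| Symbol | Meaning |
|---|---|
| $z$, $r_k$ | fixed comparison point, and $r_k=x_k-z$ |
| $a_k^{(i)}$ | $(g_k^{(i)})^\top r_k^{(i)}$ |
| $\Delta_k$ | linearization error $F(x_{k+1})-F(x_k)+d_k$ |
| $E_k^{(i)}$ | block energy $(r_k^{(i)})^\top B_k^{(i)}r_k^{(i)}$ |
| $K_k$ | $(2L+1)\lVert r_k\rVert^2+2\sum_Gw_G\lVert r_{k,G}\rVert^2/\lVert x_{k,G}\rVert$ |
| $S_N$ | $\sum_{k<N}(a_k^{(i_k)})^2/q_k$, where skipped iterations contribute zero |
| $C$, $c$ | positive constants, independent of $k$ and $N$, that may change between lines |

Convexity and (2.2) give

$$0\le\Delta_k\le\min\{d_k,t_k\},\qquad\sum_kd_k<\infty,\qquad\sum_ia_k^{(i)}\ge F(x_k)-F(z).\tag{A.1}$$

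The iterates stay in a compact level set, so $\|y_k\|\le Y$ for some constant $Y$.

## B Bounds on the Gradient Jump

The gradient can jump by a fixed amount over an arbitrarily short step. The next lemma controls the pairing of that jump with $r_{k+1}$, on each block separately.

**Lemma B.1.** *For every block $i$, active or not,*

$$\big((y_k^{(i)})^\top r_{k+1}^{(i)}\big)^2\le\big(K_{k+1}-\|r_{k+1}\|^2\big)\Delta_k,\tag{B.1}$$

$$|a_{k+1}^{(i)}-a_k^{(i)}|\le d_k+\sqrt{K_{k+1}d_k}.\tag{B.2}$$

*If $z_G=0$ for all $G\in\mathcal Z$, then also*

$$K_k\le C\|r_k\|,\qquad(y_k^\top r_{k+1})^2\le C\big(\|r_{k+1}\|^2+d_k\big)\Delta_k.\tag{B.3}$$

*Proof.* Write $x=x_k$, $x'=x_{k+1}$ and $r=r_{k+1}$. Put

$$y_f=\nabla f(x')-\nabla f(x),\qquad v_G=\frac{x'_G}{\|x'_G\|}-\frac{x_G}{\|x_G\|},$$

so that $y_k=y_f+\sum_Gw_Gv_G$. Split the linearization error in the same way, as $\Delta_k=\Delta_f+\sum_G\Delta_G$. Smooth convexity and a direct computation give

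$$\Delta_f\ge\frac{\|y_f\|^2}{2L},\qquad\Delta_G=w_Gv_G^\top x'_G=\tfrac12w_G\|x'_G\|\|v_G\|^2 .$$

Restriction to a block does not increase norms. Hence

$$|(y_k^{(i)})^\top r^{(i)}|\le\sqrt{2L\|r\|^2}\sqrt{\Delta_f}+\sum_G\sqrt{\frac{2w_G\|r_G\|^2}{\|x'_G\|}}\sqrt{\Delta_G},$$

and Cauchy–Schwarz gives (B.1). Next,

$$a_{k+1}^{(i)}-a_k^{(i)}=(y_k^{(i)})^\top r^{(i)}+(g_k^{(i)})^\top s_k^{(i)} .$$

The last term is $-d_k$ or $0$, so (B.2) follows from (B.1) and (A.1).

Now let $z_G=0$ for $G\in\mathcal Z$. For these groups, $\|r_{k,G}\|^2/\|x_{k,G}\|=\|r_{k,G}\|$. For the other groups, $\inf_k\|x_{k,G}\|>0$. Since $r_k$ is bounded, $K_k\le C\|r_k\|$.

In the full pairing $y_k^\top r$, each group in $\mathcal Z$ contributes exactly $\Delta_G$. Therefore $|y_k^\top r|\le C\|r\|\sqrt{\Delta_k}+\Delta_k$, which completes (B.3). □

## C BFGS Update: Energy and Determinant

The identity in the next proof is the blockwise form of [5, Lemma 2].

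**Lemma C.1.** *For the active block $i$,*

$$E_{k+1}^{(i)}\le E_k^{(i)}-(a_k^{(i)})^2/q_k+K_{k+1}.$$

*Consequently $S_N\le C+\sum_{k=1}^NK_k$.*

*Proof.* Omit the block superscript. The matrix $B_k-g_kg_k^\top/q_k$ annihilates $s_k$, so its quadratic form takes the same value at $r_k$ and at $r_{k+1}$. By (2.3),

$$E_{k+1}=E_k-\frac{a_k^2}{q_k}+\frac{(y_k^\top r_{k+1})^2}{t_k}+\varepsilon_k\|r_{k+1}\|^2.\tag{C.1}$$

Apply (B.1) and $\Delta_k\le t_k$. The other block energies are unchanged and all energies are nonnegative, so summation gives the bound on $S_N$. □

The next proof uses a determinant form of the principal-minor potential in [5, Section 2].

**Lemma C.2.** *Let $W$ be a set of consecutive iterations with $\sum_{k\in W}d_k\le\eta$. Suppose block $i$ is selected $\ell\ge1$ times in $W$, and that $a_k^{(i)}\ge a>0$ throughout $W$. Let $H$ be this block's inverse matrix at the start of $W$. Then*

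$$\sum_{k\in W,\ i_k=i}\frac{(a_k^{(i)})^2}{q_k}\ge\frac{\ell a^2}{2C_0\eta}\Big(1+\frac{\|H\|}{\eta}\Big)^{-p/\ell},\qquad C_0=\frac{1+Y^2}{\omega^2}.$$

*Proof.* For block $i$, define

$$\Phi_k=\det(I+H_k/\eta)=\frac{\det(B_k+I/\eta)}{\det B_k}\ge1 .$$

Consider an update of this block, first with $\varepsilon_k=0$. Since $B_{k+1}\preceq B_k+y_ky_k^\top/t_k$, the numerator grows by a factor of at most $1+\eta Y^2/t_k$. By the BFGS determinant formula, the denominator is multiplied by $t_k/(s_k^\top B_ks_k)=t_kq_k/d_k^2$. Using $t_k\ge\omega d_k$, we obtain, for every $\eta>0$,

$$\frac{\Phi_{k+1}}{\Phi_k}\le\frac{C_0(d_k+\eta)}{q_k}.\tag{C.2}$$

Adding $\varepsilon_kI$ only decreases $H_{k+1}$, so (C.2) holds in general.

Multiplying over the $\ell$ updates gives $\prod q_k\le(2C_0\eta)^\ell(1+\|H\|/\eta)^p$. The arithmetic–geometric mean inequality for the numbers $1/q_k$ finishes the proof. □

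## D Global Convergence and Rate

A *window* is a set of $m=\lceil C_1\log N\rceil$ consecutive iterations among the first $N$. Suppose that $\sum d_k\le\eta$ and $K_{k+1}\le K$ on a window. By (B.2) and Cauchy–Schwarz, each $a_k^{(i)}$ varies on that window by at most

$$\eta+\sqrt{Km\eta}.\tag{D.1}$$

**Lemma D.1.** *Let Assumption 2.1 hold and let $N$ be large. Consider a window with $\sum d_k\le\eta$, where $\eta\ge N^{-3}$. Suppose that $\sum_ia_k^{(i)}\ge e>0$ at its start, and that each $a_k^{(i)}$ varies on it by at most $e/(2n_B)$. Then the window contributes at least $cme^2/\eta$ to $S_N$.*

*Proof.* Some block has $a_k^{(i)}\ge e/(2n_B)$ throughout the window, and it is selected $\ell\ge\chi m$ times. Since $\log(1+\|H\|/\eta)=O(\log N)$, the last factor in Lemma C.2 is bounded below by a positive constant. □

### D.1 Proof of Theorem 3.1

Let $z_G=0$ for all $G\in\mathcal Z$. Suppose, for contradiction, that $F(x_k)\ge F(z)+e$ for all $k$, with $e>0$. By (B.3), $K_k\le K$ for some constant $K$.

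**Cases (a) and (c).** We first show that some block satisfies $a_k^{(i)}\ge a:=e/(2n_B)$ for all large $k$. In case (a), this is (A.1). In case (c), each $a_k^{(i)}$ converges. Indeed, a group in $\mathcal Z$ contributes at most $w_G\|x_{k,G}\|\to0$ in absolute value, and the other terms are continuous at the limit. The claim then follows from (A.1).

Fix $\eta>0$, and take $J$ so large that this bound holds for $k\ge J$ and $\sum_{k\ge J}d_k\le\eta$. Apply Lemmas C.1 and C.2 to the next $\ell$ updates of that block:

$$\frac{\ell a^2}{2C_0\eta}\Big(1+\frac{\|H_J^{(i)}\|}{\eta}\Big)^{-p/\ell}\le E_J^{(i)}+K\ell .$$

Letting $\ell\to\infty$ gives $a^2\le2C_0K\eta$. This is false for small $\eta$.

**Case (b).** Place $\Theta(N/m)$ disjoint windows in $[N/2,N)$. Since $\sum_kd_k<\infty$, at least half of them have $\sum d_k\le\eta:=Cm/N$. On these windows, (D.1) tends to zero as $N\to\infty$. Lemma D.1 therefore gives

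$$S_N\ge cN^2/\log N.\tag{D.2}$$

Lemma C.1 gives $S_N=O(N)$, a contradiction. □

### D.2 Proof of Theorem 3.3

Take $z=x_\star$ and put $e_k=F(x_k)-F_\star$. Then (B.3) applies, and strong convexity gives $\|r_k\|^2\le Ce_k$. It suffices to consider large $N$ with $e_N>N^{-2}$.

**Part (a).** Multiply (C.2) over $k<N$, with $\eta=e_N/N$, and write

$$\frac{d_k+\eta}{q_k}=\frac{d_k+\eta}{e_k^2}\cdot\frac{e_k^2}{q_k}.$$

Apply the arithmetic–geometric mean inequality to each factor. Since $a_k\ge e_k$, this gives

$$\Phi_0^{-1/N}\le\frac{C_0S_N}{N^2}\sum_{k<N}\frac{d_k+\eta}{e_k^2}.$$

By (2.2), $c_1d_k/e_k^2\le1/e_{k+1}-1/e_k$, so the sum is at most $2/(c_1e_N)$. Also $\Phi_0^{1/N}\le(1+N^3\|H_0\|)^{p/N}$ is bounded. Thus

$$e_N\le C(1+S_N)/N^2 .$$

On the other hand, (C.1), (B.3) and $\sum d_k<\infty$ give

$$S_N\le C\Big(1+\sum_{k\le N}e_k\Big).$$

We use these two inequalities alternately. Boundedness of $e_k$ gives $e_N=O(1/N)$. This gives $e_N=O(N^{-2}\log N)$. Hence $S_N$ is bounded, and $e_N=O(N^{-2})$.

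**Part (b).** For $e=2^{-j}e_0$, let the *phase* $e$ consist of the iterations $k<N$ with $e/2<e_k\le e$. Denote its length by $T_e$. There are $O(m)$ nonempty phases, and each has $e\ge e_N$. Within phase $e$,

$$\sum d_k\le e/c_1,\qquad K_{k+1}\le C\sqrt e .$$

Place $J=\lfloor T_e/m\rfloor$ disjoint windows in the phase, and suppose that $J\ge C_2m/\sqrt e$. At least half of the windows have $\sum d_k\le\eta:=2e/(c_1J)$, and $\eta\ge N^{-3}$. If the constant $C_2$ is large enough, (D.1) is at most $e/(4n_B)$ on these windows. Lemma D.1, applied with $e/2$, then gives $S_N\ge cmeJ^2$.

Whether or not $J\ge C_2m/\sqrt e$, we conclude that

$$T_e\le m(J+1)\le C\,\frac{m^2+\sqrt{mS_N}}{\sqrt e}.\tag{D.3}$$

Lemma C.1 now gives

$$S_N\le C+C\sum_eT_e\sqrt e\le Cm\big(m^2+\sqrt{mS_N}\big),$$

so $S_N\le Cm^3$. Substitute this into (D.3) and sum the geometric series over the phases:

$$N=\sum_eT_e\le Cm^2/\sqrt{e_N}.$$

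Therefore $e_N\le Cm^4/N^2$. □

### D.3 Proof of Theorem 3.4

The values $F_k(x_k)$ are nonincreasing, and $0\le F_k-F\le\sigma_k\sum_Gw_G$. Hence the iterates and gradients are bounded, and $\sum d_k<\infty$.

Let $z$ minimize $F$, and suppose $\lim F_k(x_k)>F_\star$. Define $a_k^{(i)}$ using $\nabla F_k(x_k)$. By convexity, $\sum_ia_k^{(i)}\ge e$ for some $e>0$ and all large $k$.

The function $F_k$ has the form (2.1), with one extra coordinate that belongs to every group and is held at $\sigma_k$. The proofs of (B.1), (B.2) and Appendix C therefore apply to iteration $k$, with $C/\sigma_k$ in place of $K_{k+1}$. In particular, $S_N=O(N^{3/2})$.

Passing from $\sigma_k$ to $\sigma_{k+1}$ multiplies each group gradient by a factor in $[1,\sigma_k/\sigma_{k+1}]$. This changes $a^{(i)}$ by a further $O(1/k)$. On the windows used for (D.2), the total variation is thus $O(mN^{-1/4})$, which tends to zero. So (D.2) holds again, contradicting $S_N=O(N^{3/2})$. □

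## E Proofs for the Examples

### E.1 Self-similar Runs

The following is a standard stable-manifold argument.

**Lemma E.1.** *Let $h$ be a group penalty plus a linear function, possibly unbounded below. Suppose that $P$ iterations on $h$ satisfy (2.2) strictly and give $(x_P,H_P)=\rho(x_0,H_0)$, with $0<\rho<1$. Then, for every $Q\succ0$, the function $h(x)+\frac12x^\top Qx$ has a run converging to $0$. This run repeats the same blocks and stepsizes periodically.*

*Proof.* A step from the state $u(x,H)$ on $h+\frac12x^\top Qx$ is $u$ times the step from $(x,H)$ on $h+\frac u2x^\top Qx$. The conditions (2.2) are the same for both steps.

On the latter function, perform the $P$ prescribed steps from $(x_0,H_0)+\xi$. Write the result as $\rho\,[(x_0,H_0)+\Psi(\xi,u)]$. The map $\Psi$ is smooth near $(0,0)$ and vanishes there. It suffices to find, for small $u>0$, a uniformly small sequence with

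$$\xi_{j+1}=\Psi(\xi_j,u\rho^j),$$

because regularity and the strict inequalities then persist.

Let $M=\partial_\xi\Psi(0,0)$. Choose $\bar\rho\in(\rho,1)$ different from the moduli of its eigenvalues. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for moduli below and above $\bar\rho$. On sequences with norm $\sup_j\bar\rho^{-j}\|\xi_j\|$, the operator

$$(\mathcal R\zeta)_j=\sum_{l<j}M^{j-1-l}\Pi_-\zeta_l-\sum_{l\ge j}M^{j-1-l}\Pi_+\zeta_l$$

is bounded and satisfies $(\mathcal R\zeta)_{j+1}-M(\mathcal R\zeta)_j=\zeta_j$.

Consider the map $\xi\mapsto\mathcal R\big[(\Psi(\xi_j,u\rho^j)-M\xi_j)_j\big]$. Its value at zero has norm $O(u)$, and its Lipschitz constant on the ball of radius $\delta$ is $O(\delta+u)$. For small $u$ it therefore has a fixed point of norm $O(u)$, which is the required sequence. □

### E.2 Proof of Theorem 4.1(a)

Scaling $x$, $b$ and $\lambda$ by a common factor preserves runs, so we may choose any convenient $\lambda$. Since $A$ has rank two, $A^\top b$ can be any vector.

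For $v\in\mathbb R^2$, write $v^\perp=(-v_2,v_1)$. In the plane, the inverse BFGS update is

$$H_+=\frac{ss^\top}{t}+\frac{(s^\perp)^\top Hs^\perp}{t^2}\,y^\perp(y^\perp)^\top .\tag{E.1}$$

Indeed, this is the only symmetric matrix with $H_+y=s$ and $\det H_+=\det(H)\,s^\top Bs/t$.

**The cycle.** For small $\theta>0$, set

$$h(x)=\tfrac12\|x\|_1+(\tfrac12+\theta^6)x_1+(\theta^2-\tfrac12)x_2 .$$

Since $h(-1,0)=-\theta^6<0$, the origin does not minimize $h+\frac12x^\top A^\top Ax$. Define

$$\gamma=1+\theta^6,\quad\nu=1-\theta^2,\quad\kappa=\gamma\theta-\theta^2,\quad\tau=\theta^5-\theta^6 .$$

We take four steps $s_k=\ell_kv_k$, as follows.

| $k$ | signs of $x_k$ | $g_k$ | $v_k$ | $\ell_k$ |
|---|---|---|---|---|
| 0 | $(+,-)$ | $(\gamma,-\nu)$ | $(-\theta,1)$ | $1$ |
| 1 | $(+,+)$ | $(\gamma,\theta^2)$ | $(-1,\theta^3)$ | $\theta^4(1-\theta^4)/(\gamma\tau)$ |
| 2 | $(-,+)$ | $(\theta^6,\theta^2)$ | $(1,-\gamma\theta^{-2})$ | $2\theta^4$ |
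| 3 | $(+,+)$ | $(\gamma,\theta^2)$ | $(0,-1)$ | $2\gamma\theta^3/\nu$ |

With $g_4=g_0$, each $y_k$ is a signed coordinate vector and $y_k^\top v_k=1$. Thus $t_k=\ell_k$. Set

$$\Gamma_0=\frac{\kappa(1-\theta^4)}{\gamma\theta^3},\qquad\rho=\frac{\ell_2+\theta^2\ell_3}{\Gamma_0},\qquad H_0=\frac{\operatorname{diag}(\ell_2,\ell_3)}{\rho},\qquad x_0=-\frac{s_0+s_1+s_2+s_3}{1-\rho}.$$

Then $x_4=\rho x_0$, and $\rho\sim2\theta^6$ as $\theta\to0$.

**Directions.** Let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors. We have $-H_0g_0=(\nu\ell_3/\rho)v_0$, and (E.1) gives successively

$$\begin{aligned}
H_1&=v_0v_0^\top+\Gamma_0\mathbf e_1\mathbf e_1^\top,&-H_1g_1&=\kappa\theta^{-3}v_1,\\
H_2&=\ell_1v_1v_1^\top+\Gamma_1\mathbf e_2\mathbf e_2^\top,&-H_2g_2&=\ell_1\tau v_2,\\
H_3&=\ell_2v_2v_2^\top+\Gamma_2\mathbf e_2\mathbf e_2^\top,&-H_3g_3&=\theta^2\Gamma_2v_3,\\
H_4&=\operatorname{diag}(\ell_2,\ell_3)=\rho H_0 .
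\end{aligned}$$

Here $\Gamma_k=(v_k^\perp)^\top H_kv_k^\perp>0$. The right column uses

$$g_1^\top v_0=-\kappa,\qquad g_2^\top v_1=\tau,\qquad g_3^\top v_2=0,\qquad\Gamma_1=(1-\theta^4)(\gamma-\theta^5)/\gamma .$$

Each $s_k$ is therefore a positive multiple of the BFGS direction.

**Signs and line search.** Componentwise, $x_0\sim(\theta^{-1},-1)$. Working backward from $x_4=\rho x_0$ gives

$$x_4\sim(2\theta^5,-2\theta^6),\quad x_3\sim(2\theta^5,2\theta^3),\quad x_2\sim(-2\theta^4,2\theta^2),\quad x_1\sim(\theta^{-1},\theta^2).$$

So the signs in the table are correct.

The four ratios $d_k/t_k$ equal $\gamma\theta+\nu$, $\gamma-\theta^5$, $1$ and $\theta^2$. Each is at most $1+o(1)<1/\omega$, so the curvature condition holds strictly.

The error $\Delta_k$ is the absolute value of the coordinate of $x_{k+1}$ that changed sign. The four ratios $\Delta_k/d_k$ are therefore asymptotic to $\theta^2$, $2\theta^5$, $\theta$ and $\theta$. The Armijo condition is $\Delta_k\le(1-c_1)d_k$, so it also holds strictly for small $\theta$.

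Lemma E.1 with $Q=A^\top A$ now gives the required run. For $A=I$, the minimizer is $(-\theta^6,0)$, and $0$ minimizes $F$ on $\{x_1=0\}$. Hence $F_\sharp=F(0)$. □

### E.3 Proof of Theorem 4.1(b)

Take $\lambda=2$ and $A^\top b=(1,1)$. Up to a constant,

$$F(x)=2\|x\|_1-x_1-x_2+\tfrac12x^\top A^\top Ax\ \ge\ \|x\|_1 .$$

In the quadrants $(+,+)$, $(-,+)$ and $(+,-)$, the gradient is $(1,1)$, $(-3,1)$ and $(1,-3)$ respectively, up to $O(\|x\|)$. The run will travel back and forth between the two axes and spend longer at each visit.

Let $v$ span the current search line, and put $U=(v^\perp)^\top Hv^\perp$. By (E.1), whenever $g_+^\top v\neq0$, the corresponding quantities after the step are

$$v_+=v+\zeta y^\perp,\qquad\zeta=\frac{U\,g_+^\top y^\perp}{t\,g_+^\top v},\qquad U_+=U+t\zeta^2.\tag{E.2}$$

Fix $\tau\in(0,1/5)$ with $1-\tau>c_1(1+3\tau)$, and put $\kappa=(1-c_1)/10$. A *round* starts from a state

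$$x=(R,-\delta),\qquad0<\delta\le\theta^{1/2}R,\qquad v=(-1,\tau),\qquad U=\theta R,$$

or from its mirror image. Such states exist for all small $R,\theta>0$: take $H=vv^\top+c\,g^\perp(g^\perp)^\top$ with a suitable $c>0$. Below, $o(1)$ is uniform as $R,\theta\to0$. A round has three parts.

**1. Long step.** Move to the point with $x_1=-\theta^{1/4}R$, where $x_2=(\tau+o(1))R$. Here $d=(1+3\tau+o(1))R$, and $F$ falls by $(1-\tau+o(1))R$. The directional derivative at the new point is positive. Hence (2.2) holds.

**2. Oscillation.** Take $2\lfloor\log(1/\theta)/(8\log(1/\kappa))\rfloor$ steps, each replacing $x_1$ by $-\kappa x_1$. At the end, $x_1\le-\theta^{1/2}R$.

**3. Turn.** Step to $x_1=u$ and then to $x_1=-\kappa u$, where

$$u=\frac{4\xi\,\theta R}{(1+\kappa)(3+\tau)(\tau^{-1}-\tau)}$$

and $\xi\in[1/2,2]$ is chosen below.

We verify parts 2 and 3 by induction on the steps. While $v=(-1,\tau)+o(1)$, the slope of $F$ along $v$ is $\tau-1+o(1)$ for $x_1>0$ and $3+\tau+o(1)$ for $x_1<0$. Each search direction therefore points toward the axis $x_1=0$, and crossing that axis satisfies the curvature condition. Also

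$$\Delta\le4\kappa|x_1|+O(\|s\|^2),\qquad d\ge(1-\tau-o(1))|x_1|,$$

where $x_1$ is the value before the step. So the Armijo condition holds.

By (E.2), each step before the last changes $v$ by $O(U/t)$ and multiplies $U$ by $1+O(U/t)$. Over these steps, $\sum\theta R/t=O(\theta^{1/2})$, by a geometric series. Thus $v=(-1,\tau)+o(1)$ and $U=(1+o(1))\theta R$ until the last step, which closes the induction.

In the last step, $y=(-4,0)+o(1)$, $g_+=(-3,1)+o(1)$ and $t=(4+o(1))(1+\kappa)u$. Formula (E.2) gives

$$v_+=\big(-1,\ \tau+(\tau^{-1}-\tau)/\xi\big)+o(1).$$

By continuity, some $\xi=1+o(1)$ makes $v_+$ exactly parallel to $(\tau,-1)$. For this choice,

$$U_+=\Big(\frac{3+\tau^{-1}}{3+\tau}+o(1)\Big)\theta R .$$

Rescaling $v_+$ to $(\tau,-1)$ multiplies $U_+$ by $\tau^2+o(1)$. We have reached a mirrored starting state with

$$R'=(\tau+o(1))R,\qquad\theta'=\Big(\frac{1+3\tau}{3+\tau}+o(1)\Big)\theta\le\frac\theta2,\qquad\delta'=\kappa u=O(\theta'R').$$

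If the initial $R$ and $\theta$ are small, the rounds therefore continue forever, and $x_k\to0$. Round $j$ has $\theta\le2^{-j}$, so it takes at least $cj$ iterations. Iteration $k$ thus lies in a round $j\le C\sqrt k$. Throughout that round, $F-F_\star\ge(\tau/2)^{j+1}R_0$, where $R_0$ is the initial value of $R$. This proves the bound. □

### E.4 Proof of Theorem 4.2

Consider two consecutive sweeps ending at $x$, and let $D=\sum d_k$ over these sweeps. Strong convexity gives $\|s_k\|^2\le C\Delta_k\le Cd_k$. So $\nabla f$ varies by $O(\sqrt D)$ during the two sweeps.

We claim that for each coordinate $j$ there is $\xi_j\in[-\lambda,\lambda]$ with

$$|\nabla_jf(x)+\xi_j|\le C\sqrt D,\qquad\lambda|x_j|-\xi_jx_j\le D.\tag{E.3}$$

At a visit to $j$ without a sign change, (2.2) gives $\omega|g_{k,j}|\le L\|s_k\|$. If the second visit is of this kind, take $\xi_j=\lambda\operatorname{sign}x_j$.

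Otherwise the second visit changes the sign, so $2\lambda|x_j|\le\Delta_k\le D$. The second inequality in (E.3) then holds for every $\xi_j\in[-\lambda,\lambda]$, and it remains to show that $|\nabla_jf(x)|\le\lambda+C\sqrt D$. If the first visit keeps the sign, this follows from the bound on $|g_{k,j}|$. If both visits change the sign, descent requires $\nabla_jf+\lambda>0$ at one visit and $\nabla_jf-\lambda<0$ at the other. This again gives the bound.

Let $e=F(x)-F_\star$. Convexity, (E.3) and strong convexity give

$$e\le\sum_j\Big[(\nabla_jf(x)+\xi_j)(x_j-x_{\star,j})+\lambda|x_j|-\xi_jx_j\Big]\le C\sqrt{De}+pD .$$

Thus $e\le CD$. The two sweeps decrease $F$ by at least $c_1D$, so they reduce the gap by a fixed factor. □

### E.5 Proof of Proposition 4.3

**Part (a).** The minimizer is $0$. Start at $(1,1)$, where both partial derivatives are positive. At each step, decrease the active coordinate until its partial derivative is $c_2$ times its previous value. By convexity, this step satisfies (2.2). The coordinate stays positive, and the other partial derivative increases.

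Let $u$ be the new coordinate and $v$ the other one, and suppose $u<v$. Positivity of the active partial derivative gives

$$u\ge\frac1{\sqrt2}-\frac{u}{\sqrt{u^2+v^2}}\ge\frac{1-u/v}{2\sqrt2}.$$

The second inequality holds because $\tau/\sqrt{1+\tau^2}$ has derivative at least $2^{-3/2}$ on $[0,1]$. Hence $1/u\le1/v+2\sqrt2$.

By induction, both coordinates of $x_k$ are at least $(1+3k)^{-1}$. The lower bound follows from $F(x_k)-F_\star\ge\frac12\|x_k\|^2$. Every updated scalar matrix is at least $1$, so Assumption 2.1 holds. Since $F_\sharp=\infty$, Corollary 3.2 gives convergence.

**Part (b).** Let $h(x)=\|x\|-\gamma(x_1+x_2)$. Since $2\gamma^2=1058/1053>1$, the origin does not minimize $F$. Start from

$$x_0=(9,6),\qquad H_0^{(1)}=\tfrac{45}{4}\sqrt{13},\qquad H_0^{(2)}=\tfrac23H_0^{(1)} .$$

A unit step on $h$ in block 1 leads to $(4,6)$, with $H_1^{(1)}=5\sqrt{13}=\frac49H_0^{(1)}$. The new state is $2/3$ times the mirror image of the old one.

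In units of $1/(9\sqrt{13})$, the decrease in $h$ is $2$, while $d_0=20$ and $t_0=45$. Thus (2.2) holds strictly when $c_1<1/10$. Apply Lemma E.1 with $P=2$, $\rho=4/9$ and $Q=I$. □
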